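# Higher shape derivatives for quasi-linear transmission problems: The sharp order of differentiability

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Shape Hessian, material derivative, quasi-linear transmission problem, higher integrability, Gagliardo penalization.

ABSTRACT. We determine how often the $L_2$ tracking cost of a two-phase quasi-linear transmission problem can be differentiated with respect to the shape. The data are smooth, and the two isotropic material laws are smooth, with bounded derivatives and ellipticity bounds $k<K$. In every dimension $d\ge2$ and at every measurable shape, the cost is of class $C^r$ for all $r<r_*=(\sqrt K+\sqrt k)/(\sqrt K-\sqrt k)$. The state is of class $C^r$ in $H^1$ for all $r<(r_*+1)/2$. Neither exponent can be increased in this class of problems. In particular, the shape Hessian exists for all shapes and all such problems if and only if $K/k<9$, while the threshold for the second material derivative is $4$. For a linear and a saturating phase of contrast above $7+4\sqrt3$, the Hessian can already fail at a disc with two triangles removed.

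## 1. Introduction

Let a domain $D\subset\mathbf R^d$ be filled with two materials, one of which occupies the set $\Omega\subset D$. The state $u=u(\Omega)\in H^1_0(D)$ solves
$$-\operatorname{div}\Big(\big(\chi_\Omega\,\beta_+(|\nabla u|^2)+(1-\chi_\Omega)\,\beta_-(|\nabla u|^2)\big)\nabla u\Big)=f,\tag{1.1}$$
and the shape function of interest is
$$J(\Omega):=\int_D|u(\Omega)-u_d|^2\,dx.\tag{1.2}$$
If $\Omega_t$ is the image of $\Omega$ under the flow of a vector field $\theta$, the derivative of $t\mapsto J(\Omega_t)$ at $0$ is the shape derivative $dJ(\Omega)[\theta]$.

For $C^2$ interfaces in the plane, [Sturm, 2013] computed this derivative from an averaged adjoint equation, without differentiating the state. The resulting domain expression makes sense for any measurable set. This matters because the existence theory in the same paper works with sets of finite Gagliardo semi-norm. The method was developed further in [Laurain and Sturm, 2016] and applied to non-linear magnetostatics in [Gangl et al., 2015].

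Newton methods and sufficient optimality conditions require a second derivative. Second shape derivatives are known, for instance, for linear problems on non-smooth domains [Laurain, 2020], for minima of convex functionals [Bouchitté et al., 2016], and, by averaged adjoints, for nonlocal interface problems [Schuster and Schulz, 2024]. If $\beta_\pm$ are constant and the data are smooth, the implicit function theorem gives infinitely many derivatives of (1.2) at every measurable shape.

We ask how many of these derivatives survive when the laws are smooth but non-linear. We also ask whether the cost can have more derivatives than the state, so that material derivatives in the energy space have to be avoided.

The closest results known to us do not identify the order. Gradient estimates in $L_{2+\varepsilon}$ give one derivative of the solution map [Wachsmuth, 2014]. It is remarked in [Armstrong et al., 2020, Section 1.3] that they give $C^{1,\delta}$ dependence for an unspecified small $\delta$, and in general no more. In the physics of composites, divergent moments of the field at singular points have been linked to anomalous non-linear response, see [Kim and Satanin, 1999] and the references there.

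Let $k<K$ be the ellipticity bounds of the laws and set
$$r_*:=\frac{\sqrt K+\sqrt k}{\sqrt K-\sqrt k},\qquad q_*:=r_*+1.\tag{1.3}$$
For smooth data and smooth laws with bounded derivatives (Assumption 2.1), we obtain the following.

1. At every measurable shape, $J$ is of class $C^r$ for $r<r_*$, and the state is of class $C^r$ in $H^1_0(D)$ for $r<q_*/2$.
2. Both exponents are optimal in this class for all $k<K$. Hence
   (a) the shape Hessian always exists if and only if $K/k<9$,
   (b) for $4\le K/k<9$ it exists although the second material derivative may not.
3. A finite Gagliardo semi-norm does not restore the Hessian. For every saturating pair (Definition 2.2) with $K/k>9$ there is a counterexample with finite semi-norms of small order. If $d=2$ and $K/k>7+4\sqrt3$, there is one of finite perimeter.

The number $q_*$ is the critical exponent of the linear theory. In the plane it is due to [Astala, 1994], see also [Leonetti and Nesi, 1997] and [Astala et al., 2001]. Its optimality for two isotropic phases was conjectured by Milton and proved with staircase laminates in [Faraco, 2003] and [Astala et al., 2008]. We claim no novelty for the linear theory. Our contribution is the exact passage from it to shape differentiability.

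Section 2 fixes the setting and reviews the linear estimate. Section 3 proves differentiability. Section 4 contains the counterexamples.

## 2. The transmission problem and a review of gradient estimates

2.1. **Notation.** Throughout, $d\ge2$ and $D\subset\mathbf R^d$ is a bounded domain with $C^2$ boundary. We write $\|\cdot\|_s$ for the $L_s$ norm, $s'$ for the conjugate exponent, $\partial h$ for the Jacobian matrix of $h$, and $B_\rho$ for the open ball of radius $\rho$ about $0$.

Let $\Theta$ be the Banach space of Lipschitz vector fields on $\mathbf R^d$ that vanish outside $D$, with the $W^{1,\infty}$ norm $\|\cdot\|$. Let $\Theta_0$ be the open subset of fields with Lipschitz constant less than one. For $h\in\Theta_0$, the map $\mathrm{id}+h$ is a bi-Lipschitz map of $D$ onto itself. If $\theta\in C_c^\infty(D;\mathbf R^d)$ has flow $\Phi_t$, we set $\Omega_t:=\Phi_t(\Omega)$. For small $|t|$, the curve $t\mapsto\Phi_t-\mathrm{id}$ is smooth in $\Theta_0$.

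For $r=m+\alpha$ with $m\in\mathbf N$ and $0<\alpha<1$, a map is of class $C^r$ if it is $m$ times Fréchet differentiable and its $m$-th derivative is locally $\alpha$-Hölder. A function of a real variable $t$ has an **expansion of order $r$** if it equals a polynomial plus $o(|t|^r)$ as $t\to0$. Here $r>0$ is arbitrary and $t$ takes both signs.

2.2. **The setting.** Put $a_\pm(\xi):=\beta_\pm(|\xi|^2)\xi$. Let $a(x,\cdot)$ equal $a_+$ for $x\in\Omega$ and $a_-$ otherwise.

**Assumption 2.1.** *The functions $\beta_\pm$ belong to $C^\infty([0,\infty))$, all derivatives of $a_\pm$ of order at least one are bounded, and there are $0<k<K$ with*
$$k|\eta|^2\le\partial a_\pm(\xi)\eta\cdot\eta\le K|\eta|^2\quad\text{for all }\xi,\eta\in\mathbf R^d.$$
*Moreover, $f,u_d\in C_c^\infty(\mathbf R^d)$.*

This assumption is in force from now on. The matrices $\partial a_\pm$ are symmetric, and taking $\eta\perp\xi$ gives $k\le\beta_\pm\le K$. By strong monotonicity, (1.1) has a unique weak solution for each measurable $\Omega$.

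**Definition 2.2.** *The laws form a **saturating pair** if $\beta_+\equiv K$ and $\beta_-$ is non-decreasing and non-constant with $\beta_-(0)=k$.*

Such pairs model air and iron in planar magnetostatics. They satisfy the conditions imposed on the laws in [Sturm, 2013].

For $h\in\Theta_0$, the transported state $u^h:=u((\mathrm{id}+h)\Omega)\circ(\mathrm{id}+h)$ solves
$$\int_D\mathcal A(x,\partial h,\nabla u^h)\cdot\nabla\psi\,dx=\int_Dg(h)\psi\,dx\quad\text{for all }\psi\in H_0^1(D),\tag{2.1}$$
where
$$\mathcal A(x,H,\xi):=\det(I+H)(I+H)^{-1}a\big(x,(I+H)^{-T}\xi\big),\qquad g(h):=\det(I+\partial h)\,f\circ(\mathrm{id}+h).$$
The cost becomes
$$J((\mathrm{id}+h)\Omega)=\int_D\det(I+\partial h)\,|u^h-u_d\circ(\mathrm{id}+h)|^2dx.\tag{2.2}$$
For $h=\Phi_t-\mathrm{id}$ we write $u^t$. The $m$-th **material derivative** is the $m$-th derivative of $t\mapsto u^t\in H^1_0(D)$ at $0$. With $A_0:=\partial_\xi a(x,\nabla u)$, the adjoint state $p\in H_0^1(D)$ solves
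$$\int_DA_0\nabla p\cdot\nabla\psi\,dx=-2\int_D(u-u_d)\psi\,dx\quad\text{for all }\psi\in H_0^1(D).\tag{2.3}$$

The Gagliardo penalty depends only on the product $\tau\in(0,1)$ of its two indices:
$$P_\tau(\Omega):=\int_D\int_D\frac{|\chi_\Omega(x)-\chi_\Omega(y)|}{|x-y|^{d+\tau}}\,dx\,dy.$$
If it is finite, then $h\mapsto P_\tau((\mathrm{id}+h)\Omega)$ is smooth on $\Theta_0$. Indeed, the change of variables multiplies the integrand by a smooth function of $\partial h(x)$, $\partial h(y)$ and $(h(x)-h(y))/|x-y|$. Adding this penalty to $J$ therefore does not change the order of differentiability.

2.3. **The linear estimate.** Consider the problem
$$\int_DA\nabla\varphi\cdot\nabla\psi\,dx=\int_D(g\psi-F\cdot\nabla\psi)\,dx\quad\text{for all }\psi\in C_c^\infty(D).\tag{2.4}$$

**Lemma 2.3.** *Let $q_*'<s<q_*$. There are $\varepsilon,C>0$ with the following property. If $A$ is measurable and symmetric with $(1-\varepsilon)k\le A\le(1+\varepsilon)K$, and $F\in L_s$, $g\in L_\infty$, then (2.4) has a unique solution in $W_0^{1,s}(D)$, and $\|\nabla\varphi\|_s\le C(\|F\|_s+\|g\|_\infty)$.*

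For $d=2$ this follows from [Astala et al., 2001]. The extension to higher dimensions is announced in [Agazzi et al., 2026]. Since the proof there is written for the plane, we reproduce their argument in dimension $d$ as Step 1.

*Proof.* By duality we may assume $s>2$. Since $q_*$ depends continuously on $K/k$, it suffices to treat $\varepsilon=0$. We absorb $g$ into $F$.

*Step 1.* On a flat torus let $E=\nabla\varphi$ and $V$ be smooth, with $\operatorname{div}V=0$. We show that
$$\|E+V\|_s\le(s-1)\|E-V\|_s.\tag{2.5}$$
Let $\varphi_\lambda$ be the $L_2$ projection of $\varphi$ onto the $\lambda$-Lipschitz functions and $\zeta:=\varphi-\varphi_\lambda$. Then $\int\zeta(\psi-\varphi_\lambda)\le0$ for all $\lambda$-Lipschitz $\psi$. Add these inequalities for $\psi=\varphi_\lambda(\cdot\pm te_i)$, divide by $t^2$ and let $t\to0$. This gives $\int\nabla\zeta\cdot\nabla\varphi_\lambda\ge0$, and hence
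$$\int(V-\nabla\varphi_\lambda)\cdot(E-\nabla\varphi_\lambda)\,dx\le0.\tag{2.6}$$

Suppose $\zeta(x_0)>0$ and $|\nabla\varphi_\lambda(x_0)|<\lambda$ at a point of differentiability. Replace $\varphi_\lambda$ near $x_0$ by its maximum with $\varphi_\lambda(x_0)+\delta-\lambda|x-x_0|$. For small $\delta>0$ this violates the variational inequality. The case $\zeta(x_0)<0$ is symmetric. So almost everywhere $\nabla\varphi_\lambda=E$ or $|\nabla\varphi_\lambda|=\lambda$.

Put $\mu:=|E+V|/2$ and $\nu:=|E-V|/2$. In the first case the integrand in (2.6) vanishes and $\lambda\ge|E|\ge\mu-\nu$. In the second case it is at least $(\mu-\lambda)^2-\nu^2$. In both cases it is at least $((\mu-\lambda)^2-\nu^2)\chi_{\{\lambda<\mu+\nu\}}$. Integration against $\lambda^{s-3}d\lambda$ yields
$$\int(\mu+\nu)^{s-1}(\mu-(s-1)\nu)\,dx\le0.$$
Now (2.5) follows from the elementary inequality of [Burkholder, 1989],
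$$\mu^s-(s-1)^s\nu^s\le s(1-1/s)^{s-1}(\mu+\nu)^{s-1}(\mu-(s-1)\nu).$$

*Step 2.* By density, the $L_2$ isometry $S:E-V\mapsto E+V$ has norm at most $s-1$ on $L_s$. Normalize $kK=1$. Let $E\in L_2$ be a gradient on the torus such that $V:=AE+F$ is divergence free. Then $G:=E+V$ satisfies
$$G=SMG-S(I+M)F,\qquad M:=(I-A)(I+A)^{-1},\qquad|M|\le1/r_*.$$
As $s-1<r_*$, the Neumann series converges in both $L_2$ and $L_s$. Thus $\|E\|_s\le C\|F\|_s$.

*Step 3.* Let $\varphi\in H_0^1(D)$ solve (2.4), and suppose $\|\nabla\varphi\|_{s_0}\le C\|F\|_s$ for some $s_0\in[2,s)$. For a cut-off function $\zeta$,
$$\operatorname{div}(A\nabla(\zeta\varphi))=\operatorname{div}(\varphi A\nabla\zeta-\zeta F)+(A\nabla\varphi+F)\cdot\nabla\zeta.$$
Regard this as an equation on a large torus. The last term has mean zero, so it is the divergence of a $W^{1,s_0}$ field. Sobolev's embedding and Step 2 bound $\nabla(\zeta\varphi)$ in $L_{s_1}$ whenever $s_0<s_1\le s$ and $1/s_1>1/s_0-1/d$.

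Near $\partial D$ we first flatten the boundary by a nearly isometric chart and reflect $\varphi$ oddly. The coefficient stays symmetric and its bounds change arbitrarily little. Starting from $s_0=2$, we reach $s$ in finitely many steps. □

## 3. Differentiability at measurable shapes

**Theorem 3.1.** *Let Assumption 2.1 hold, let $\Omega\subset D$ be measurable, and let $r>1$ not be an integer.*

(i) *If $r<r_*$, then $h\mapsto J((\mathrm{id}+h)\Omega)$ is of class $C^r$ on $\Theta_0$.*

(ii) *If $r<q_*/2$, then $h\mapsto u^h\in H^1_0(D)$ is of class $C^r$ on $\Theta_0$.*

3.1. **Expansion of the state.** We expand the state in a scale of spaces, losing integrability at each order. The pointwise ingredient is the following.

**Lemma 3.2.** *There are symmetric $j$-linear maps $T_j=T_j(x,\xi)$, bounded uniformly in $x$ and $\xi$, such that for integers $m\ge1$, $r\in[m,m+1]$, $|H|\le1/2$ and $W:=((1+|\xi|)H,\eta)$,*
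$$\Big|\mathcal A(x,H,\xi+\eta)-a(x,\xi)-\sum_{j=1}^mT_j[W,\dots,W]\Big|\le C|W|^r.$$
*Moreover, $T_1[(0,\eta)]=\partial_\xi a(x,\xi)\eta$.*

*Proof.* For $t\in[0,1]$ write $\phi(t):=\mathcal A(x,tH,\xi+t\eta)=M(t)a(x,z(t))$, with $z(t):=(I+tH)^{-T}(\xi+t\eta)$. For $j\ge1$,
$$|M^{(j)}|\le C|H|^j,\qquad|z^{(j)}|+|M^{(j)}||z|\le C|H|^{j-1}|W|\le C|W|^j.$$
Since $|a(x,z)|\le K|z|$ and the derivatives of $a_\pm$ are bounded, $|\phi^{(j)}|\le C|W|^j$. Define $T_j$ by polarizing $\phi^{(j)}(0)/j!$. Taylor's formula bounds the remainder by both $C|W|^m$ and $C|W|^{m+1}$. □

**Proposition 3.3.** *Let $2<q<q_*$. For the integers $1\le i<q-1$ there are continuous $i$-homogeneous polynomials $u_i:\Theta\to W_0^{1,q/i}(D)$ such that, for each real $r\in[1,q-1]$ and small $\|h\|$,*
$$\Big\|u^h-u-\sum_{1\le i<r}u_i(h)\Big\|_{W^{1,q/r}}\le C\|h\|^r.\tag{3.1}$$
*The constants, the smallness condition and the bounds for the $u_i$ do not depend on $\Omega$.*

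*Proof.* We write $O_\rho$ for any function whose $L_{q/\rho}$ norm is at most $C\|h\|^\rho$. By Hölder's inequality, $O_\rho O_{\tilde\rho}=O_{\rho+\tilde\rho}$ if $\rho+\tilde\rho\le q$.

The state solves a linear equation with scalar coefficient in $[k,K]$, so $\|\nabla u\|_q\le C$ by Lemma 2.3. The difference $w:=u^h-u$ solves (2.4) with the averaged matrix
$$A=\int_0^1\partial_\xi\mathcal A(x,\partial h,\nabla u+t\nabla w)\,dt,$$
with source $g(h)-f$ and with $F=\mathcal A(x,\partial h,\nabla u)-a(x,\nabla u)=O_1$. This matrix is the one in the averaged adjoint equation. It is symmetric and lies between $(1-C\|h\|)k$ and $(1+C\|h\|)K$. So Lemma 2.3 gives (3.1) for $r=1$.

Now let $m<q-1$. Suppose that $u_1,\dots,u_{m-1}$ are constructed and that (3.1) holds for exponents in $[1,m]$. Set
$$W:=((1+|\nabla u|)\partial h,\nabla w),\quad W_1:=((1+|\nabla u|)\partial h,\nabla u_1),\quad W_i:=(0,\nabla u_i)\ \ (i\ge2).$$
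Then $W_i=O_i$ for $i<m$, and
$$W=\sum_{i<\rho}W_i+O_\rho\quad\text{for all }\rho\in[1,m].\tag{3.2}$$
Let $r\in(m,m+1]$ with $r\le q-1$. For $2\le j\le m$ and $T_j=T_j(x,\nabla u)$, we claim that
$$T_j[W,\dots,W]=\sum_{i_1+\dots+i_j<r}T_j[W_{i_1},\dots,W_{i_j}]+O_r.\tag{3.3}$$
Expand the arguments one after another. Once $i_1,\dots,i_{l-1}$ are chosen, apply (3.2) to the $l$-th argument with
$$\rho=r-(i_1+\dots+i_{l-1})-(j-l)\in(1,m].$$
The $j-l$ later arguments are $O_1$, so each remainder contributes $O_r$. This proves (3.3).

By Lemma 3.2 and (3.3), $w$ solves (2.4) with $A=A_0$, source $g(h)-f$ and $F=\sum_{i\le m}F_i+O_r$. Here
$$F_1:=T_1[((1+|\nabla u|)\partial h,0)],\qquad F_i:=\sum_{j=2}^i\ \sum_{i_1+\dots+i_j=i}T_j[W_{i_1},\dots,W_{i_j}]\quad(i\ge2).$$
Each $F_i$ is an $i$-homogeneous polynomial with values in $L_{q/i}$, and it involves only $u_1,\dots,u_{i-1}$. The map $g:\Theta\to L_\infty$ is smooth, with Taylor terms $g_i$.

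Define $u_m\in W_0^{1,q/m}(D)$, like its predecessors, as the solution of (2.4) with data $(A_0,g_m,F_m)$. Subtract the equations for $u_1,\dots,u_m$ from the equation for $w$. Lemma 2.3 with $s=q/r\in[q',q]$ then gives (3.1). □

3.2. **Proof of Theorem 3.1.** Let $m$ be the integer part of $r$. We first approximate both maps at $h=0$ by polynomials of degree at most $m$, with error $C\|h\|^r$. For (ii) this is (3.1) with $q=2r$.

For (i) take $q=r+1$ and write $u^h-u_d\circ(\mathrm{id}+h)=e+E$ with $e:=u-u_d\in L_q$. By (3.1), $E$ has expansions of the form (3.2) for all $\rho\in[1,r]$. As $q/r=q'$, the product $eE$ is a polynomial up to an error $C\|h\|^r$ in $L_1$. The same holds for $E^2$, by the argument for (3.3) if $r>2$, and because $\|E\|_2^2\le C\|h\|^2$ if $r<2$. Inserting this in (2.2) gives the approximation.

For $\theta\in\Theta_0$ and $T:=\mathrm{id}+\theta$ we have $T+h=(\mathrm{id}+h\circ T^{-1})\circ T$. We may therefore apply the above to the set $T(\Omega)$. If $\mathcal F$ is either of the two maps, we obtain polynomials $\Pi_\theta$ of degree at most $m$ with
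$$|\mathcal F(\theta+h)-\Pi_\theta(h)|\le C\|h\|^r,$$
locally uniformly in $\theta$.

We conclude by the usual converse of Taylor's theorem. The polynomial $\Pi_{\theta+h}-\Pi_\theta(h+\cdot)$ is $O(\|h\|^r)$ on the ball of radius $\|h\|$. Hence its $j$-th derivative at $0$ is $O(\|h\|^{r-j})$. So $\mathcal F_j(\theta):=\partial^j\Pi_\theta(0)$ satisfies
$$\mathcal F_j(\theta+h)=\partial^j\Pi_\theta(h)+O(\|h\|^{r-j}).$$
This shows that $\partial\mathcal F_j=\mathcal F_{j+1}$ for $j<m$ and that $\mathcal F_m$ is locally $(r-m)$-Hölder. □

**Remark 3.4.** If $K/k<9$, we may take $q>3$. The term $u_2$, which need not lie in $H^1$, enters the Hessian only through
$$2\int_D(u-u_d)u_2\,dx=\int_D(F_2\cdot\nabla p-g_2p)\,dx.$$
So the Hessian can be computed from $u$, $u_1$ and $p$. The right-hand side contains $\partial_\xi^2a(x,\nabla u)[\nabla u_1,\nabla u_1]\cdot\nabla p$, a product of three gradients in $L_q$.

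## 4. Shapes with a limited number of derivatives

4.1. **The results.** The first theorem shows that the exponents in Theorem 3.1 are optimal.

**Theorem 4.1.** *Let the laws form a saturating pair with*
$$\beta_-(y^2)-k=O(y^{r_*-1})\quad\text{as }y\searrow0,\tag{4.1}$$
*which is automatic for $K/k\ge4$. Then there are an open set $\Omega\subset\subset D$, data $f,u_d\in C_c^\infty(D)$ and a field $\theta\in C_c^\infty(D;\mathbf R^d)$ with the following properties.*

(i) *Suppose that $r_*$ is not an odd integer, or that $\beta_-(y^2)-k\ge cy^{r_*-1}$ near $0$ for some $c>0$. Then $t\mapsto J(\Omega_t)$ has no expansion of order $r_*$.*

(ii) *If $\beta_-$ is constant near $0$, then $t\mapsto u^t\in H^1_0(D)$ has no expansion of order $q_*/2$.*

The second theorem concerns shapes that are admissible for the penalized problem.

**Theorem 4.2.** *Let the laws form a saturating pair with $K/k>9$. There are an open set $\Omega\subset\subset D$ with $P_\tau(\Omega)<\infty$ for all small $\tau$, and smooth compactly supported $f,u_d,\theta$, such that*
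$$\frac{J(\Omega_t)-J(\Omega)-t\,dJ(\Omega)[\theta]}{t^2}\longrightarrow\pm\infty\quad\text{as }t\to0^\pm.\tag{4.2}$$
*If $d=2$ and $K/k>7+4\sqrt3$, one can take for $\Omega$ a disc from which two triangles with a common vertex are removed. Then $P_\tau(\Omega)<\infty$ for all $\tau\in(0,1)$.*

**Corollary 4.3.** *Fix $D$, $k<K$ and an integer $m\ge2$. Consider all problems satisfying Assumption 2.1, all measurable $\Omega\subset D$ and all $\theta\in C_c^\infty(D;\mathbf R^d)$.*

(i) *The $m$-th derivative of $J(\Omega_t)$ at $0$ always exists if and only if $K/k<\big(\frac{m+1}{m-1}\big)^2$.*

(ii) *The $m$-th material derivative always exists if and only if $K/k<\big(\frac m{m-1}\big)^2$.*

*Proof.* The two conditions say $m<r_*$ and $m<q_*/2$. They are sufficient by Theorem 3.1. For necessity, note that an $m$-th derivative gives expansions of all orders up to $m$. Apply Theorem 4.1 to $\beta_-=k+\varepsilon b$ with small $\varepsilon>0$, where $b$ is smooth, non-decreasing, equal to $1$ on $[2,\infty)$, and vanishes at $0$ in the required way. □

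4.2. **From a singular gradient to a singular cost.** The substitution $u(x)\mapsto u(x_0+cx)/c$ preserves the laws, so we may assume $\overline{B_6}\subset D$. We fix a saturating pair.

**Definition 4.4.** *Let $Z\subset\overline{B_1}$ be closed, and let $\sigma$ equal $k$ on $Z$ and $K$ elsewhere. We call $Z$ **$q_0$-singular** if there are $c>0$ and $v\in H^1(B_5)$ with $\operatorname{div}(\sigma\nabla v)=0$ and*
$$|\{x\in Z:|\nabla v|>y\}|\ge cy^{-q_0}\quad\text{for all }y\ge1.\tag{4.3}$$

Given such $Z$ and $v$, let $\Omega:=B_4\setminus Z$ and $\Sigma:=\partial B_4$, with outer normal $n$. We choose the data so that the state is constant near $Z$, while its first variation and the adjoint state both have gradient $\nabla v$ there. Only the sphere $\Sigma$ will be moved.

*The source.* Let $j$ be a smooth radial vector field supported in $\{3<|x|<5\}$, small and non-zero on $\Sigma$. Set $f:=-\operatorname{div}j$. The maps $y\mapsto\beta_\pm(y^2)y$ are diffeomorphisms of $\mathbf R$. So there is a radial Lipschitz function $u$, zero outside $B_5$, with $a(x,\nabla u)=j$. This is the state. It is constant on $B_3$ and smooth up to $\Sigma$ from each side. Its normal derivative jumps across $\Sigma$, because $\beta_-<K$ near $0$. The matrix $A_0$ equals $\sigma$ on $B_4$ and is smooth on $\overline D\setminus B_4$.

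*The target.* Choose a radial $\tilde u\in C_c^\infty(B_5)$ with $\tilde u=u$ on $B_3$ and $\int(u-\tilde u)\,dx=0$. Radial integration gives a Lipschitz function $\tilde p$, constant on $B_3$ and zero outside $B_5$, with $\operatorname{div}(A_0\nabla\tilde p)=2(u-\tilde u)$. Take $\zeta\in C_c^\infty(B_3)$ with $\zeta=1$ on $B_2$, and set
$$u_d:=\tilde u-\tfrac12\operatorname{div}(\sigma\nabla(\zeta v)).$$
This function is smooth, since the divergence vanishes on $B_2$ and $v$ is harmonic outside $\overline{B_1}$. The solution of (2.3) is $p=\tilde p+\zeta v$. Thus
$$\nabla p=\nabla v\ \text{ on }B_2,\qquad\nabla p\in L_\infty(D\setminus B_2).\tag{4.4}$$

*The vector field.* Let $V:=v$ on $B_4$. On $D\setminus\overline{B_4}$, let $V$ solve $\operatorname{div}(A_0\nabla V)=0$, with $V=0$ on $\partial D$ and $A_0\nabla V\cdot n=K\partial_nv$ on $\Sigma$. With gradients taken on each side of $\Sigma$,
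$$\int_{D\setminus\Sigma}A_0\nabla V\cdot\nabla\psi\,dx=0\quad\text{for all }\psi\in H_0^1(D).\tag{4.5}$$
The jump of $V$ across $\Sigma$ is smooth, and the jump of $\partial_nu$ is a non-zero constant. Hence we can choose a smooth $\theta$, supported in $\{3<|x|<5\}$, with $V+\theta\cdot\nabla u\in H_0^1(D)$.

We compare (2.1) with the problem in which the law on $Z$ is replaced by $\xi\mapsto k\xi$. For $h=\Phi_t-\mathrm{id}$, denote its transported flux, state and cost by $\hat{\mathcal A}_t$, $\hat u^t$ and $\hat J(t)$. Note that $\hat u^0=u$ and that $\hat{\mathcal A}_t(\xi)=\sigma\xi$ on $B_3$.

**Lemma 4.5.** *Let $2<q<q_*$. Near $0$, the map $t\mapsto\hat u^t$ is smooth into $W^{1,q}_0(D)\cap W^{1,\infty}(D\setminus\overline{B_2})$. Its derivative at $0$ equals $v$ on $B_3$. In particular, $\hat J$ is smooth near $0$.*

*Proof.* Let $Y$ consist of the $L_q$ fields that are $C^{0,1/2}$ up to the boundary on each of $B_4\setminus\overline{B_2}$ and $D\setminus\overline{B_4}$. Let $Y_0\subset Y$ be the fields vanishing on $B_3$, and let $X:=\{\varphi\in W_0^{1,q}(D):\nabla\varphi\in Y\}$.

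The solution operator $\mathcal L:(F,g)\mapsto\varphi$ of (2.4) with $A=A_0$ is bounded from $Y_0\times L_\infty$ to $X$. This follows from Lemma 2.3 and the Schauder estimates, by which Hölder coefficients and data give a Hölder gradient with the same exponent. They hold in the interior and at $\partial D$ [Gilbarg and Trudinger, 2001, Section 8.11], and on each side of a smooth interface [Xiong and Bao, 2013].

The function $\varphi=\hat u^t-u$ is characterized by
$$\varphi=\mathcal L\big(R(t,\varphi),\,g(\Phi_t-\mathrm{id})-f\big),\qquad R(t,\varphi):=\hat{\mathcal A}_t(\nabla u+\nabla\varphi)-j-A_0\nabla\varphi.$$
The field $R$ vanishes on $B_3$, and composition with smooth functions is smooth on Hölder spaces. So $R$ is smooth into $Y_0$, with $R(0,0)=0$ and $\partial_\varphi R(0,0)=0$. The implicit function theorem gives the smoothness.

Let $\dot u$ be the derivative at $0$. Off $\Sigma$ we have $A_0\,\partial^2u=\partial j$. So the derivative of the flux is
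$$(\operatorname{div}\theta)j-(\partial\theta)j+A_0(\nabla\dot u-\partial\theta^T\nabla u)=A_0\nabla(\dot u-\theta\cdot\nabla u)+b-f\theta,$$
where $b_i:=\sum_l\partial_l(j_i\theta_l-\theta_ij_l)$. The field $b$ is smooth and divergence free, and the derivative of the source is $\operatorname{div}(f\theta)$. The differentiated equation therefore says that $\dot u-\theta\cdot\nabla u$ satisfies (4.5). By uniqueness in $H_0^1(D)$, $\dot u=V+\theta\cdot\nabla u$. □

The non-linearity on $Z$ is described by
$$w:=u^t-\hat u^t,\qquad N:=\chi_Z\big(\beta_-(|\nabla u^t|^2)-k\big)\nabla u^t,\qquad Q(t):=\int_DN\cdot\nabla\hat u^t\,dx,$$
and by the non-decreasing function $\gamma(y):=(\beta_-(y^2)-k)y^2$ on $[0,\infty)$. The next proposition shows that $Q(t)/t$ is the leading part of $J(\Omega_t)-\hat J(t)$. Its key point is that $Q$ is a sum of non-negative terms, which rules out cancellation.

**Proposition 4.6.** *Let $Z$ be $q_0$-singular and $\max\{2,q_0-1\}<q<q_*$. Suppose that $\beta_-(y^2)-k=O(y^{q-2})$ as $y\searrow0$. Then, for small $t\neq0$,*
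$$J(\Omega_t)-\hat J(t)=Q(t)/t+O(|t|^q),\tag{4.6}$$
$$c\int_Z\gamma(|t\nabla v|/3)\,dx-C|t|^{2q}\le Q(t)\le C|t|^q.\tag{4.7}$$
*In particular, $Q(t)\ge c|t|^{q_0}$ and*
$$c|t|^{q_0-1}\le\operatorname{sign}(t)\big(J(\Omega_t)-\hat J(t)\big)\le C|t|^{q-1}.\tag{4.8}$$

*Proof.* Subtracting the two state equations gives
$$\int_D\bar A\nabla w\cdot\nabla\psi\,dx=-\int_DN\cdot\nabla\psi\,dx,\qquad\bar A:=\int_0^1\partial_\xi\hat{\mathcal A}_t(\nabla\hat u^t+s\nabla w)\,ds,\tag{4.9}$$
for all $\psi\in H_0^1(D)$. As $\beta_-$ is bounded, the hypothesis gives $|N|\le C\chi_Z|\nabla u^t|^{q-1}$ and $\gamma(y)\le C\min\{y^2,y^q\}$. Since $\nabla u=0$ on $Z$, Lemma 2.3 and (3.1) with $r=1$ yield
$$\|\nabla w\|_{q'}\le C\|N\|_{q'}\le C|t|^{q-1}.\tag{4.10}$$
By Lemma 4.5, $\nabla\hat u^t=t\nabla v+R_t$ on $Z$, with $\|R_t\|_{L_q(Z)}\le Ct^2$. Hence
$$Q(t)=t\int_DN\cdot\nabla v\,dx+O(|t|^{q+1}),\qquad|Q(t)|\le C|t|^q.\tag{4.11}$$

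Testing (4.9) with $w$ gives the identity
$$Q(t)=\int_Z\gamma(|\nabla u^t|)\,dx+\int_D\bar A\nabla w\cdot\nabla w\,dx.\tag{4.12}$$
In particular, $\|w\|_{H^1}^2\le C|t|^q$. On $Z$ we have $t\nabla v=\nabla u^t-\nabla w-R_t$, and so
$$\gamma(|t\nabla v|/3)\le\gamma(|\nabla u^t|)+C|\nabla w|^2+C|R_t|^q.$$
Integrating and using (4.12) proves (4.7).

By (2.2), Lemma 4.5 and (2.3),
$$J(\Omega_t)-\hat J(t)=2\int_D(u-u_d)w\,dx+O\big(|t|\,\|w\|_{q'}+\|w\|_2^2\big)=-\int_DA_0\nabla w\cdot\nabla p\,dx+O(|t|^q).$$
We have $\bar A=A_0$ on $B_3$ and $|\bar A-A_0|\le C(|t|+|\nabla w|)$ elsewhere. By (4.4), replacing $A_0$ by $\bar A$ therefore costs at most $C(|t|\,\|\nabla w\|_1+\|\nabla w\|_2^2)\le C|t|^q$. Now (4.9) with $\psi=p$, together with (4.4) and (4.11), gives (4.6).

Finally, choose $y_0$ with $\gamma(y_0)>0$. By (4.3), the integral in (4.7) is at least
$$\gamma(y_0)\,|\{x\in Z:|\nabla v|>3y_0/|t|\}|\ge c|t|^{q_0}.$$
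Since $2q>q+1>q_0$, the error terms are of higher order, and the last assertions follow. □

4.3. **Singular sets.** We need a $q_*$-singular set in every dimension, together with Lipschitz approximations of $v$. We follow the staircase mechanism of [Faraco, 2003], but replace the layers by the classical coated confocal ellipsoids [Milton, 2002, Chapter 7]. These give exact solutions at every stage.

**Lemma 4.7.** (i) *There is a $q_*$-singular set whose function $v$ has the following property. For each $L\ge1$ there is $\tilde v$ with $v-\tilde v\in H_0^1(B_1)$,*
$$|\nabla\tilde v|\le CL\ \text{ on }B_1,\qquad\|\nabla(v-\tilde v)\|_2\le CL^{1-q_*/2}.\tag{4.13}$$

(ii) *For each $\varepsilon>0$ there is a $q_0$-singular set $Z$ with $q_0<q_*+\varepsilon$ and $P_\tau(B_4\setminus Z)<\infty$ for all small $\tau$.*

*Proof.* Dividing by $\sqrt{kK}$, we take the conductivities to be $\kappa:=\sqrt{K/k}$ and $1/\kappa$. Then $q_*=2/(1-1/\kappa)$.

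*Step 1: a coated ellipsoid.* For $\alpha_1>0$ and $\alpha_2=\dots=\alpha_d=1$, set
$$E_z:=\Big\{x:\sum_i\frac{x_i^2}{\alpha_i+z}<1\Big\},\qquad\omega(z):=\prod_i(\alpha_i+z)^{1/2}.$$
Given $\delta\in(0,1]$, fix $T$ by $\omega(T)=(1+\delta)\omega(0)$. We call $E_0$ the core and $E_T\setminus\overline{E_0}$ the shell. Let $z(x):=\min\{T,\inf\{z\ge0:x\in E_z\}\}$, and define
$$\Psi(x):=-\Lambda(x)x,\qquad\Lambda(x):=\operatorname{diag}\Big(\frac{\omega(T)}2\int_{z(x)}^T\frac{dz}{(\alpha_i+z)\omega(z)}\Big).$$
The field $\Psi$ is Lipschitz and vanishes outside $E_T$. We have $\Lambda\ge0$ and $\operatorname{tr}\Lambda=\omega(T)/\omega(z(x))-1\le\delta$. In the shell, differentiating the equation of $\partial E_{z(x)}$ gives
$$\partial\Psi=-\Lambda+\frac{\omega(T)}{\omega(z(x))}\,n\otimes n,$$
where $n$ is the unit normal of $\partial E_{z(x)}$. So $\operatorname{div}\Psi=1$, $|\partial\Psi|\le3$ and $\partial_1\Psi_1\ge-\delta$ in the shell.

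In the core, $\partial\Psi=-\delta\operatorname{diag}(m_1,\dots,m_d)$ with $\sum m_i=1$. The $m_i$ depend continuously on $\delta$. Since $\alpha_i+T\le4\alpha_i$, we have $1/(4\alpha_1)\le m_1/m_i\le4/\alpha_1$ for $i\ge2$. Thus $m_1\to1$ as $\alpha_1\to0$ and $m_1\to0$ as $\alpha_1\to\infty$, uniformly in $\delta$.

Given numbers $\mu,\nu$ and a conductivity $\varsigma$, put $c:=\nu/\varsigma-\mu$. Consider the potential and the flux
$$\mu x_1+c\Psi_1,\qquad\nu e_1+\varsigma c\,\big(\nabla\Psi_1-(\operatorname{div}\Psi)e_1\big).$$
The flux is divergence free in $\mathbf R^d$, because $\partial\Psi$ is symmetric. Outside $E_T$, gradient and flux equal $\mu e_1$ and $\nu e_1$. In the shell, the flux is $\varsigma$ times the gradient. In the core, they equal $\mu'e_1$ and $\nu'e_1$, where
$$\mu'=\mu-c\delta m_1,\qquad\nu'=\nu+\varsigma c\delta(1-m_1).\tag{4.14}$$

*Step 2: two coatings.* Let $\delta$ be small. Use Step 1 with $\mu=\nu=1$, $\varsigma=\kappa$ and $m_1\ge1-\delta$. This gives
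$$\mu'=1+(1-1/\kappa)\delta+O(\delta^2),\qquad\nu'=1+O(\delta^2).$$
Use Step 1 again, starting from $(\mu',\nu')$, with $\varsigma=1/\kappa$, a parameter $\tilde\delta\in[\delta/2,2\delta]$, and $\alpha_1$ so large that $m_1\le\delta$. Now $c=\kappa-1+O(\delta)$, and by (4.14) the new core values satisfy
$$\nu''-\mu''=(1-1/\kappa)(\tilde\delta-\delta)+O(\delta^2).$$
By continuity there is $\tilde\delta=\delta+O(\delta^2)$ with
$$\mu''=\nu''=:\ell(\delta)=1+(1-1/\kappa)\delta+O(\delta^2).$$
All gradients and fluxes are bounded in terms of $\kappa$. In the second shell the gradient has modulus at least $\mu'-c\tilde\delta\ge1/2$.

*Step 3: iteration.* Let $v_0:=x_1$ on $U_0:=B_1$, with flux $e_1$, and let $L_0:=1$. Outside $B_1$, let $v_0:=(c_1+c_2|x|^{-d})x_1$, with flux $\kappa\nabla v_0$. Here $c_1+c_2=1$ and $\kappa(c_1-(d-1)c_2)=1$, so that $v_0$ is continuous and the flux is divergence free.

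Let $\delta_1,\delta_2,\dots$ be small. Suppose that gradient and flux both equal $L_{i-1}e_1$ on the open set $U_{i-1}$. By Vitali's theorem, fill $U_{i-1}$ up to a null set with disjoint homothetic copies of the first coated ellipsoid for $\delta=\delta_i$. Fill their cores in the same way with copies of the second. Insert the rescaled fields of Step 2, multiplied by $L_{i-1}$.

This gives $v_i\in v_0+H_0^1(B_1)$ and a divergence-free flux. On the union $U_i$ of the inner cores, gradient and flux equal $L_ie_1$, and
$$L_i=\ell(\delta_i)L_{i-1},\qquad|U_i|=\frac{|U_{i-1}|}{(1+\delta_i)(1+\tilde\delta_i)}.$$

For (i) take $\delta_i=1/(i+i_0)$ with $i_0$ large. Then $|U_i|\asymp i^{-2}$ and $L_i\asymp i^{1-1/\kappa}$. For (ii) take $\delta_i=\delta$ constant. In both cases
$$|U_i|\asymp L_i^{-q_0},\qquad1<L_i/L_{i-1}\le2,\tag{4.15}$$
with $q_0=q_*$ in (i) and $q_0=q_*+O(\delta)>2$ in (ii).

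On $B_1$, all gradients and fluxes are dominated by a multiple of the function $G$ that equals $L_i$ on $U_{i-1}\setminus U_i$. By (4.15), $\int_{U_i}G^2dx\le CL_i^{2-q_0}$. At almost every point the sequences are eventually constant, so they converge in $L_2$. Let $v$ be the limit of $v_i$. Let $Z$ be $\overline{B_1}$ minus the union of the shells of conductivity $\kappa$. Up to a null set, $Z$ is the union of the other shells, and hence $\operatorname{div}(\sigma\nabla v)=0$.

The set $Z$ fills at least a third of each $U_{l-1}\setminus U_l$, and $|\nabla v|\ge L_{l-1}/2$ on that part. Therefore
$$|\{x\in Z:|\nabla v|\ge L_i/2\}|\ge|U_i|/3,$$
which gives (4.3). For (4.13), take $\tilde v=v_i$ with $L_i\le L<L_{i+1}$.

*Step 4: the penalty in (ii).* We choose the fillings more carefully. Place a small closed copy of a given ellipsoid inside the unit cube, and decompose the rest into Whitney cubes with sides $\rho_l$. The sum $\sum\rho_l^{d-\tau}$ is finite for $\tau<1$ and less than one for $\tau=0$. So it is less than one for small $\tau$. Iterating in the Whitney cubes fills the unit cube with copies $E$ such that $\sum|E|^{1-\tau/d}<\infty$ for small $\tau$. One more Whitney decomposition gives such a filling of any ellipsoid.

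Fix such fillings of $B_1$ and of the two cores, and use rescaled copies at all stages. Let $S_i(\tau)$ be the sum of $|E|^{1-\tau/d}$ over the first coated ellipsoids of stage $i$. Then $S_{i+1}(\tau)=\vartheta(\tau)S_i(\tau)$, where $\vartheta$ is continuous for small $\tau\ge0$ and $\vartheta(0)=|U_1|/|U_0|<1$. Hence $\sum_iS_i(\tau)<\infty$ for small $\tau$.

For a shell $\mathcal S$, the integral $\int_{\mathcal S}\int_{\mathbf R^d\setminus\mathcal S}|x-y|^{-d-\tau}$ is finite and is homogeneous of degree $d-\tau$ under dilations. So $P_\tau(B_4\setminus Z)\le C(1+\sum_iS_i(\tau))<\infty$. □

The second example is the cross point singularity of [Kellogg, 1974].

**Lemma 4.8.** *Let $d=2$ and $\lambda:=\frac4\pi\arctan\sqrt{k/K}$. The set $Z:=\{|x_1|\le|x_2|\le1/2\}$ is $q_0$-singular with $q_0=2/(1-\lambda)$.*

*Proof.* Let $v$ solve $\operatorname{div}(\sigma\nabla v)=0$ in $B_5$ with boundary values $x_1$. It is odd in $x_1$, and it is positive for $x_1>0$ by the maximum principle.

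In $B_{1/2}$, $\sigma$ depends only on the polar angle $\phi$. So on the right half disc $v=\sum_ic_i\rho^{\lambda_i}g_i(\phi)$. Here $-(\sigma g_i')'=\lambda_i^2\sigma g_i$ on $(-\pi/2,\pi/2)$ with Dirichlet conditions, and $0<\lambda_1<\lambda_2<\cdots$. Since $\tan^2(\lambda\pi/4)=k/K$, the function
$$g_1(\phi)=\begin{cases}\cos\lambda\phi,&|\phi|\le\pi/4,\\\cot(\lambda\pi/4)\,\sin\big(\lambda(\pi/2-|\phi|)\big),&\pi/4\le|\phi|\le\pi/2,\end{cases}$$
is a positive eigenfunction. Hence $\lambda_1=\lambda$ and $c_1>0$.

On $Z\cap B_\rho$, the gradient of the first term has modulus at least $c\rho^{\lambda-1}$. By orthogonality, the rest of the series has Dirichlet integral $O(\rho^{2\lambda_2})$ over $B_\rho$. By Chebyshev's inequality, $|\nabla v|\ge c\rho^{\lambda-1}/2$ on half of $Z\cap B_\rho$ for small $\rho$. This gives (4.3). □

4.4. **Proof of Theorem 4.1.** Take $Z$ from Lemma 4.7(i) and the data of Section 4.2. These do not depend on $q$. By (4.1), Proposition 4.6 applies with $q_0=q_*$ and every $q<q_*$ close to $q_*$.

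(i) Suppose that $J(\Omega_t)$ has an expansion of order $r_*$. Then so does $J(\Omega_t)-\hat J(t)$. By the upper bound in (4.8), all its terms of degree less than $r_*$ vanish. If $r_*$ is not an integer, the difference is therefore $o(|t|^{r_*})$, which contradicts the lower bound. If $r_*$ is an integer, then
$$J(\Omega_t)-\hat J(t)=c_0t^{r_*}+o(|t|^{r_*}).\tag{4.16}$$
For even $r_*$, the lower bound in (4.8) forces both $c_0>0$ and $c_0<0$.

For odd $r_*$, the additional hypothesis gives $\gamma(y)\ge c\min\{y,1\}^{q_*}$. By (4.3),
$$\int_Z\gamma(|t\nabla v|/3)\,dx\ge c|t|^{q_*}\int_1^{1/|t|}\frac{dy}y=c|t|^{q_*}\log\frac1{|t|}.$$
With (4.6) and (4.7), this contradicts (4.16).

(ii) Let $\beta_-=k$ on $[0,y_0^2]$, where $y_0>0$. Then $y_0|N|\le\chi_Z\gamma(|\nabla u^t|)$, so $y_0\|N\|_1\le Q(t)$ by (4.12). Apply (4.13) with $L=c/|t|$, where $c$ is so small that $|t\nabla\tilde v|\le y_0/2$ on $B_1$. By (4.11), and by (4.9) tested with $v-\tilde v$,
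$$Q(t)=t\int_DN\cdot\nabla\tilde v\,dx-t\int_D\bar A\nabla w\cdot\nabla(v-\tilde v)\,dx+O(|t|^{q+1}).$$
Hence
$$Q(t)\le\tfrac12Q(t)+C|t|^{q_*/2}\|\nabla w\|_2+C|t|^{q+1}.$$
Since $Q(t)\ge c|t|^{q_*}$ and $q+1>q_*$, we obtain
$$\|\nabla w\|_2\ge c|t|^{q_*/2}.\tag{4.17}$$

Suppose that $u^t$ has an expansion of order $q_*/2$ in $H^1_0(D)$. By Lemma 4.5, so does $w$. Choose $q$ with $q-1>q_*/2$. Then (4.10) shows that all coefficients of degree at most $q_*/2$ vanish. Thus $\|\nabla w\|_2=o(|t|^{q_*/2})$, which contradicts (4.17). □

**Remark 4.9.** For $4<K/k<9$, (4.17) shows that $(u^t-u-t\dot u)/t^2$ is unbounded in $H^1_0(D)$. In this example not even a weak second material derivative exists, while the cost is twice continuously Fréchet differentiable.

4.5. **Proof of Theorem 4.2.** If $K/k>9$, then $q_*<3$, and Lemma 4.7(ii) gives a singular set with $q_0<3$. For the set of Lemma 4.8, $q_0<3$ means $\lambda<1/3$, that is, $K/k>\cot^2(\pi/12)=7+4\sqrt3$. In that case $B_4\setminus Z$ has finite perimeter, so $P_\tau$ is finite for all $\tau\in(0,1)$.

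In both cases fix any $q\in(2,q_*)$. Then $q>q_0-1$. The growth hypothesis of Proposition 4.6 holds because $\beta_-(y^2)-k=O(y^2)$. The upper bound in (4.8) gives $dJ(\Omega)[\theta]=\hat J'(0)$. Since $\hat J$ is smooth and $q_0-1<2$, the lower bound gives (4.2). □

## Conclusion

Under Assumption 2.1, the order of differentiability that is guaranteed at all measurable shapes depends only on $K/k$. Its supremum is $r_*$ for the cost and $(r_*+1)/2$ for the state in the energy space. The first shape derivative exists at every contrast, and it is the only one with this property. For $K/k=1000$, for instance, $r_*\approx1.065$.

We do not claim that the shapes of Section 4 are minimizers, and we have not determined the optimal order for Lipschitz interfaces. For planar sets of finite perimeter, our results place the threshold for the Hessian between $9$ and $7+4\sqrt3$. Its exact value remains open.
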